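\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Inverting the TKF91 model by counting columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thatte showed that the true alignment of long sequences generated by the
TKF91 process determines the phylogenetic tree and its scaled edge
lengths. We give a short proof. For each set of leaves, count the columns
that have no gap in that set; inclusion--exclusion applied to the
logarithms of these counts returns the edge lengths. The proof needs no
transition probabilities, no reversibility and no theorem on tree metrics.
It applies both to the distribution of the alignment and to a single long
alignment.
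\end{abstract}

\section{Introduction}
\label{sec:intro}

A model of sequence evolution turns a tree with edge lengths into random
data at the leaves. To infer phylogenies under the model, one needs to know
that this passage can be reversed. For substitution models the question is
well understood. The Hadamard conjugation of Hendy and Penny \cite{hp}
inverts certain symmetric models explicitly, and Chang \cite{chang} treats
general Markov models.

The model of Thorne, Kishino and Felsenstein \cite{tkf}, known as TKF91,
also allows single characters to be inserted and deleted. Thatte
\cite{thatte} proved that, for long sequences, the true alignment
determines the tree and its edge lengths, scaled by the insertion rate
$\lambda$ or the deletion rate $\mu$. He starts from the transition
probabilities of the model and finds the probabilities of three kinds of
block in a pairwise alignment, summing in each case over the unobserved
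ancestral configurations. A long calculation shows that the sums do not
depend on the position of the common ancestor. They are then solved for the
pairwise distance, and a theorem on tree metrics gives the tree. The step
from probabilities to a single alignment is left informal.

Thatte also gave an argument from sequence lengths alone. Xue, Legried and
Fan \cite{xlf} extended it to an arbitrary root sequence, in a variant
without the immortal link, using moments up to the third. Lengths offer a
short route from the \emph{distribution} of the data to the tree. However,
Fan, Legried and Roch \cite{flr} showed that one pair of lengths does not
give a consistent estimate of distance, so this route does not reach the
statement about a single alignment.

Our proof rests on one formula. Let $N_A$ be the number of columns with no
gap at any leaf of the set $A$. At equilibrium, for every nonempty proper
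subset $C$ of the leaves,
\begin{equation}
\label{eq:main}
\sum_{A\supseteq C}(-1)^{|A\setminus C|}\log \E N_A=\mu\,\tau(C),
\end{equation}
where $\tau(C)$ is the length of the edge separating $C$ from the other
leaves, or $0$ if there is no such edge. Only expectations are involved, so
dependence between neighbouring columns plays no part. Chebyshev's
inequality then handles a single alignment.

The ingredients have precedents. The expected number of ungapped columns in
a pairwise TKF91 alignment appears in McTavish, Steel and Holder
\cite{msh}, and Huson and Steel \cite{hs} derive distances from numbers of
shared genes. Evans and Warnow \cite{ew} showed, for a simple indel model,
that gap patterns alone identify the tree. Taking logarithms and then
inverting a linear transform is the plan of Hadamard conjugation, and
Bryant and Klaere \cite{bk} use M\"obius inversion in relating subtree
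lengths to site patterns. The decomposition into independent families goes
back to \cite{tkf}, and Daskalakis and Roch \cite{dr} use it for
concentration estimates.

Section~\ref{sec:model} recalls the model and illustrates the method on two
sequences. Section~\ref{sec:multiple} contains the whole proof. Two
supplements, on which the proof does not depend, treat Thatte's other
results: Section~\ref{sec:lengths} deals with sequence lengths and the
appendix with the location of the root. Section~\ref{sec:disc} discusses
the limits of the method.

\section{The TKF91 model}
\label{sec:model}

A sequence is a finite string of characters preceded by an immortal link.
Each character is deleted at rate $\mu$. Each character, and also the
immortal link, inserts a new character immediately to its right at rate
$\lambda$. These events occur independently, and $0<\lambda\le\mu$.
Substitutions do not change the identity of a character, and we ignore them.

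If $\lambda<\mu$, the length distribution
$\pi(n)=(1-\lambda/\mu)(\lambda/\mu)^n$ is stationary, because
$\pi(n)\lambda(n+1)=\pi(n+1)\mu(n+1)$. Its mean is
$\bar L=\lambda/(\mu-\lambda)$. The process is \emph{at equilibrium} if the
initial length has distribution $\pi$.

Each initial character founds a \emph{family}, as does the immortal link.
A new character joins the family of whatever inserted it. Different
families evolve independently.

\begin{lem}
\label{lem:family}
Let $Z$ be the size of a family after time $h$. Then
$\E Z^2\le 2e^{2\lambda h}$. If the founder is a character, then
$\E Z=e^{(\lambda-\mu)h}$.
\end{lem}
\begin{proof}
Suppressing deletions can only enlarge the family, and makes it a Yule
process. The size of that process at time $h$ is geometric on
$\{1,2,\dots\}$ with mean $e^{\lambda h}$ \cite[Section XVII.3]{feller}, so
its second moment is at most $2e^{2\lambda h}$. If the founder is a
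character, the mean size $m(h)$ satisfies $m'=(\lambda-\mu)m$ and $m(0)=1$.
\end{proof}

The method can already be seen for a long ancestor of length $n$ and its
descendant after time $t$. The descendant has about $ne^{(\lambda-\mu)t}$
characters, and the two sequences share about $ne^{-\mu t}$. Dividing the
two lengths by the number of shared characters gives approximately
$e^{\mu t}$ and $e^{\lambda t}$.

Now let $T$ be a rooted tree with leaf set $X=\{1,\dots,k\}$, $k\ge2$, in
which every non-leaf vertex has at least two children. The process runs for
time $t_e>0$ along each edge $e$. At a vertex the sequence is copied, and
the copies continue independently. We also allow a root with two children,
one of them a leaf at distance $0$, and then say that $T$ is \emph{rooted
at a leaf}. The \emph{alignment}, or homology structure, records which
positions in the leaf sequences hold copies of the same character. Each
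such class of positions is a \emph{column}.

Throughout, $C$ is a nonempty proper subset of $X$, and
$\bar C=X\setminus C$. Let $C_e$ be the set of leaves below the edge $e$.
Put $t(C)=t_e$ if $C=C_e$, put $t(C)=0$ if there is no such edge, and let
\[
\tau(C)=t(C)+t(\bar C).
\]
The \emph{unrooted tree} is obtained by forgetting the root and, if the
root has just two edges, merging them. Thus $\tau(C)$ is the length of the
edge of the unrooted tree separating $C$ from $\bar C$, or $0$ if there is
none. The support of $\tau$ displays this tree: when the tree is hung from
leaf $1$, its other vertices correspond to the sets $C\not\ni1$ with
$\tau(C)>0$, and descent is inclusion. As in \cite{thatte}, it is the
unrooted tree that we seek, since at equilibrium the root leaves no trace
(see the appendix).

\section{Multiple sequences}
\label{sec:multiple}

We prove Thatte's theorem in the following precise form.

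\begin{thm}
\label{thm:main}
The alignment determines the unrooted tree and its scaled edge lengths,
without knowledge of $\lambda$ or $\mu$, in each of these senses.
\begin{enumerate}
\item[(a)] At equilibrium, the distribution of the alignment determines the
unrooted tree, $\lambda\tau$ and $\mu\tau$.

\item[(b)] Let the root sequence have length $n$. With probability
$1-O(n^{-1/3})$, an explicit rule applied to one alignment returns the
unrooted tree exactly and $(\lambda+\mu)\tau$ with error $O(n^{-1/3})$. If
$k\ge3$, or if $T$ is rooted at a leaf, it also returns $\lambda\tau$ and
$\mu\tau$ to this accuracy. The implied constants depend only on $T$, its
edge lengths and $\mu$.

\item[(c)] At equilibrium, as $\lambda\uparrow\mu$, one alignment yields
the unrooted tree with probability tending to $1$, and yields $\lambda\tau$
and $\mu\tau$ with errors tending to $0$ in probability.
\end{enumerate}
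\end{thm}

Part (a) is what the calculation in \cite{thatte} establishes. Part (c) is
the long-sequence limit described there, in which $\bar L\to\infty$. Part
(b) covers long sequences with fixed rates. The proof has three steps.
\begin{enumerate}
\item The expected column counts have logarithms that are affine in the
edge lengths.
\item Inclusion--exclusion isolates each edge.
\item For a long root sequence, each count is close to its expectation.
\end{enumerate}

\subsection*{Counting columns}

For nonempty $A\subseteq X$, let $N_A$ be the number of characters that
occur at every leaf of $A$. Let $v_A$ be the most recent common ancestor of
$A$, let $h_A$ be its distance from the root, and let $\ell_A$ be the total
length of the smallest subtree containing $A$. In particular, $\ell_X$ is
the total length of $T$.

\begin{lem}
\label{lem:count}
At equilibrium, $\E N_A=\bar L e^{-\mu\ell_A}$. For any root sequence, the
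family of one root character makes an expected contribution to $N_A$ of
\[
x_A=e^{(\lambda-\mu)h_A-\mu\ell_A}.
\]
\end{lem}
\begin{proof}
A character arises at one point of the tree and is passed only downwards.
Hence it occurs at every leaf of $A$ exactly when it is present at $v_A$
and escapes deletion on the whole subtree joining $A$. Given the history up
to $v_A$, each character present there does so with probability
$e^{-\mu\ell_A}$. The expected number present at $v_A$ is $\bar L$ in the
first case, and $e^{(\lambda-\mu)h_A}$ in the second.
\end{proof}

\subsection*{Identifying the tree and the edge lengths}

For positive numbers $y=(y_A)$, define
\[
W_C(y)=\sum_{C\subseteq A\subseteq X}(-1)^{|A\setminus C|}\log y_A .
\]

\begin{lem}
\label{lem:invert}
Multiplying all $y_A$ by the same positive constant does not change
$W_C(y)$. If $y_A=e^{(\alpha-\mu)h_A-\mu\ell_A}$ for some real $\alpha$,
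then
\[
W_C(y)=\alpha\,t(C)+\mu\,t(\bar C).
\]
\end{lem}
\begin{proof}
Write $[\,\cdot\,]$ for an indicator. For $B\subseteq X$, the binomial
theorem gives
\begin{equation}
\label{eq:ie}
\sum_{C\subseteq A\subseteq X}(-1)^{|A\setminus C|}\,[A\subseteq B]=[B=C].
\end{equation}
The case $B=X$ proves the first assertion. An edge $e$ is counted in $h_A$
if $A\subseteq C_e$, in neither $h_A$ nor $\ell_A$ if
$A\subseteq\bar C_e$, and in $\ell_A$ otherwise. Comparing the coefficients
of $t_e$ in these three cases, we get
\[
\log y_A=-\mu\ell_X+
\sum_e t_e\bigl(\alpha\,[A\subseteq C_e]+\mu\,[A\subseteq\bar C_e]\bigr).
\]
Now apply (\ref{eq:ie}) to each term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Lemmas~\ref{lem:count} and~\ref{lem:invert}, with $\alpha=\mu$, give
$W_C(\E N)=\mu\tau(C)$, which is (\ref{eq:main}). This determines $\mu\tau$
and hence the tree. Also $\bar L=\E N_{\{1\}}$ determines
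$\lambda/\mu=\bar L/(1+\bar L)$, and hence $\lambda\tau$.
\end{proof}

\subsection*{A single long alignment}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $N_A=Y_0+Y_1+\dots+Y_n$ as the sum of the independent contributions
of the families, with $Y_0$ coming from the immortal link. The variables
$Y_1,\dots,Y_n$ are identically distributed with mean $x_A$. Each $Y_r$ is
at most the size of its family at $v_A$, so Lemma~\ref{lem:family} gives
\[
\E(N_A-nx_A)^2=\E Y_0^2+n\operatorname{Var}Y_1\le 2(n+1)e^{2\mu\ell_X}.
\]
By Chebyshev's inequality, with probability $1-O(n^{-1/3})$ we have
$|N_A/n-x_A|\le n^{-1/3}$ for all $A$. Assume this, and let $n$ be large.
Since $e^{-\mu\ell_X}\le x_A\le1$, we may take logarithms, and
Lemma~\ref{lem:invert} with $\alpha=\lambda$ gives
\begin{equation}
\label{eq:sample}
W_C(N)=W_C(N/n)=\lambda\,t(C)+\mu\,t(\bar C)+O(n^{-1/3}).
\end{equation}
Therefore
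\[
D_C:=W_C(N)+W_{\bar C}(N)=(\lambda+\mu)\tau(C)+O(n^{-1/3}).
\]
The rule is to accept $C$ when $D_C>N_X^{-1/4}$ and to give it length
$D_C$. The threshold has exact order $n^{-1/4}$, so the accepted sets are
precisely those with $\tau(C)>0$.

To separate the two rates, let $\theta$ be the maximum of $W_C(N)/D_C$ over
the accepted sets. By (\ref{eq:sample}), each of these ratios is within
$O(n^{-1/3})$ of
\[
\frac{\lambda\,t(C)+\mu\,t(\bar C)}{(\lambda+\mu)\tau(C)}
\le\frac{\mu}{\lambda+\mu},
\]
and equality holds if $t(C)=0$. Such an accepted set is supplied by any
edge of the unrooted tree that does not have the root in its interior.
There is such an edge if $k\ge3$ or if $T$ is rooted at a leaf. Then
$\theta=\mu/(\lambda+\mu)+O(n^{-1/3})$, and the required estimates of
$\mu\tau(C)$ and $\lambda\tau(C)$ are $\theta D_C$ and $(1-\theta)D_C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
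For every $n$, the root length is at least $n$ with probability
$(\lambda/\mu)^n\to1$. Condition on the root length and apply (b), whose
constants do not depend on $\lambda$. This recovers the tree and
$(\lambda+\mu)\tau$. Since $\mu-\lambda\to0$, the number $D_C/2$ estimates
both $\lambda\tau(C)$ and $\mu\tau(C)$, for every $k\ge2$.
\end{proof}

\section{Invertibility from sequence lengths}
\label{sec:lengths}

For completeness we derive Thatte's second result, as a statement about
distributions. The use of a covariance follows \cite{xlf}. Write $L_v$ for
the length of the sequence at $v$, and $d_{uv}$ for distance in $T$.

\begin{prop}
At equilibrium, the joint distribution of the leaf lengths determines the
unrooted tree, $\lambda\tau$ and $\mu\tau$.
\end{prop}
\begin{proof}
The mean $\bar L$ gives $\lambda/\mu$. Let $v$ be the most recent common
ancestor of leaves $i\ne j$. Given $L_v$, the lengths $L_i$ and $L_j$ are
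independent. By Lemma~\ref{lem:family}, $\E(L_i\mid L_v)$ equals
$e^{(\lambda-\mu)d_{vi}}L_v$ plus a constant due to the immortal link, and
likewise for $j$. All three lengths have the same variance, so
\[
\operatorname{Corr}(L_i,L_j)=e^{-(1-\lambda/\mu)\,\mu d_{ij}}.
\]
This gives $\mu d_{ij}$. Finally, a tree with positive edge lengths and no
vertex of degree two is determined, together with its edge lengths, by the
distances between its leaves \cite{buneman}.
\end{proof}

The analogue of Theorem~\ref{thm:main}(c) for lengths is false. For two
leaves equidistant from the root, the distributions of $(L_1,L_2)$ under
two different tree heights remain at total variation distance bounded away
from $1$ as $\lambda\uparrow\mu$ \cite[Theorem 1]{flr}.

\section{Discussion}
\label{sec:disc}

A block of adjacent columns depends on every ancestral character that once
lay between them, and this is the source of the infinite sums in
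\cite{thatte}. Whether a given character reaches a given set of leaves
depends on that character alone. For this reason our proof can discard the
order of the columns.

We used all subsets of $X$ in order to obtain a closed formula. For
computation one would use pairs, since
\[
\log\frac{x_{\{i\}}\,x_{\{j\}}}{x_{\{i,j\}}^2}=(\lambda+\mu)\,d_{ij}
\]
wherever the root lies. Replacing $x$ by $N$ gives input for any distance
method. We have not tried to optimise the exponents in
Theorem~\ref{thm:main}(b).

In one case of part (b), namely two leaves and a hidden root of prescribed
length, we obtain the single edge length only on the scale $\lambda+\mu$.
There (\ref{eq:sample}) supplies two numbers for three unknowns. This case
lies outside the equilibrium setting of \cite{thatte}, and no such exception
occurs in parts (a) and (c) or in Corollary~\ref{cor:leaf} below.

Like Thatte, we assume that the true alignment is given. It would be useful
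to know how the counts $N_A$ behave for an estimated alignment, and whether
a similar formula holds when whole segments are inserted and deleted.

\section*{Appendix: Moving the Root}

Thatte also proved that the distribution of the homology structure is
unaffected by the position of the root. This becomes short if Felsenstein's
pulley argument \cite{fel} is applied to complete histories, using the
standard time reversal of a Markov chain path.

\begin{prop}
\label{prop:root}
At equilibrium, the alignment has the same distribution wherever the root
is placed on the unrooted tree.
\end{prop}
\begin{proof}
By the Markov property we may subdivide edges, so it suffices to move the
root from one end of an edge, of length $t$, to the other. A \emph{history}
$H$ on this edge lists the initial length $a$ and the time, type and
position of each event. The position is the rank of the affected character,
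just after its insertion or just before its deletion. Suppose that $H$ has
$i$ insertions and $d$ deletions, and that the length at time $s$ is
$L(s)$. Given $a$, the density of $H$ with respect to Lebesgue measure on
the event times is
\[
f(H)=\lambda^i\mu^d
\exp\Bigl(-\int_0^t\bigl(\lambda(L(s)+1)+\mu L(s)\bigr)\,ds\Bigr).
\]
Let $H'$ be $H$ read backwards, with insertions and deletions exchanged and
positions kept. The map $H\mapsto H'$ is an involution. It preserves
Lebesgue measure, the integral, and the matching of characters between the
two ends of the edge. The initial length of $H'$ is $b=a+i-d$, so
$\pi(b)=\pi(a)(\lambda/\mu)^{i-d}$ and
\[
\pi(a)f(H)=\pi(b)f(H').
\]
The joint density of the histories on all edges is
$\pi(L_{\mathrm{root}})\prod_e f(H_e)$. It is therefore unchanged when the
root crosses the edge and $H$ is replaced by $H'$. The alignment is
unchanged too, because it is generated by the matchings along the edges.
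\end{proof}

This gives one more meaning to ``long sequences'', in which the rates are
fixed and the condition is observable.

\begin{cor}
\label{cor:leaf}
Fix $\lambda<\mu$ and $k\ge2$, and condition the equilibrium process on
$L_1=n$. With probability $1-O(n^{-1/3})$, the rule of
Theorem~\ref{thm:main}(b) returns the unrooted tree exactly, and returns
$\lambda\tau$ and $\mu\tau$ with error $O(n^{-1/3})$.
\end{cor}
\begin{proof}
By Proposition~\ref{prop:root} we may root $T$ at leaf $1$. The condition
then says that the root sequence has length $n$, and
Theorem~\ref{thm:main}(b) applies.
\end{proof}

\end{document}
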